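\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}

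\title{Optimal Rates without a Margin: Gradient Descent on Deep ReLU Networks Can Be Programmed by a Fixed Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) on deep ReLU networks is known to match the optimal rate of kernel methods on data with a neural tangent margin. We ask how much more the same algorithm can do. GD can emulate any efficient learner on a network built for the purpose, but for fully connected networks with Gaussian weights, statistical query (SQ) lower bounds are commonly taken to describe its limits. We show that the network need not be designed. For every polynomial-time learner that outputs a majority of quadratic threshold functions, there is a fixed auxiliary dataset of polynomial size with the following property. On the union of this dataset and any indexed sample, GD outputs exactly the learner's classifier after a prescribed polynomial number of steps. All hidden layers are trained on the logistic loss with one large constant step size, and the auxiliary data carry no information about the target. GD then attains the optimal distribution-free rates $O(d/n)$ for parities and $O(d^2/n)$ for quadratic polynomials over $\mathbb F_2$. We also give an i.i.d.\ learning problem that GD solves in polynomial time and that is exponentially hard for SQ algorithms. The proof executes a Boolean circuit inside the kernel regime, and lets the circuit trigger one step that leaves this regime and writes the answer into the weights.
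\end{abstract}

\section{Introduction}

The sharpest generalization guarantees for gradient descent on deep ReLU networks compare it with a kernel method. If the neural tangent kernel (NTK) \cite{jacot} separates the data with margin $\gamma$, then GD learns them \cite{ji,chen}. Li, Lei, Guo and Ying \cite{li} proved the risk bound $\widetilde O(L^6/(n\gamma^2))$ for depth $L$ and sample size $n$, which is optimal in $n$ and $\gamma$ up to logarithms. However, many efficiently learnable problems have an exponentially small margin for every kernel. Parities are the standard example: Gaussian elimination learns them at the rate $d/n$, while kernel methods, and indeed all statistical query (SQ) algorithms, need exponential resources \cite{kearns,blum}.

A second line of work shows that GD itself is not subject to this limit. Abbe and Sandon \cite{as} and Abbe et al.\ \cite{akmss} proved that gradient methods can simulate any polynomial-time learner. Their networks contain the learner in the wiring and the initial weights. For standard, randomly initialized networks the evidence points the other way. Parities are hard in experiments, and provably hard when noise is added to the gradients \cite{as,ss}. This leaves the following questions.

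\emph{Can unmodified GD on a fully connected ReLU network with Gaussian weights go beyond statistical queries? Can it reach the optimal rates of general polynomial-time learners?}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Network & Algorithm & Help from the data & Learns\\
\midrule
\cite{li} & standard & GD & none & NTK-separable data\\
\cite{as,akmss} & designed & SGD, GD & none & as any efficient learner\\
\cite{pds} & designed & SGD & inputs encode the target & circuits\\
\cite{pds} & special initialization & layerwise SGD & true labels on shifted inputs & noisy parities\\
\textbf{Ours} & standard & GD & fixed inputs and labels & as any efficient learner$^*$\\
\bottomrule
\end{tabular}
\caption{Comparison with earlier work. ``Standard'' means fully connected, ReLU and Gaussian. $^*$The hypotheses must have the form \eqref{eq:hyp}, unless the test inputs are known in advance (Remark~\ref{rem:trans}).}
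\label{tab}
\end{table}

We show that both answers are yes, once a fixed set of synthetic examples is added to the data. The architecture, initialization, loss and update rule are those of \cite{li}. The step size is constant in time, but much larger than theirs. Our contributions are as follows (see also Table~\ref{tab}).

\begin{enumerate}[leftmargin=*]
\item For every efficient learner with hypotheses of the form \eqref{eq:hyp}, we construct one dataset $A$ such that, for all samples $S$ simultaneously, GD on $S\cup A$ returns the learner's classifier on the entire cube (Theorem~\ref{thm:main}).
\item We deduce minimax optimal rates that involve no margin (Theorem~\ref{thm:rate}). They cover targets that one hidden layer cannot approximate without exponential size or weights (Theorem~\ref{thm:depth}).
\item We exhibit a fixed input distribution and a class of targets that GD learns from polynomially many i.i.d.\ examples, and on which SQ algorithms need exponential resources (Theorem~\ref{thm:sq}). SQ hardness therefore does not imply hardness for GD, even on standard networks.
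\end{enumerate}

The auxiliary data are artificial and the polynomials have high degree. The results concern what GD can do, and which lower bounds can hold for it. They do not describe typical training.

\section{Related Works}

\subsection{Optimization}
Near its initialization a wide network is almost linear in its parameters \cite{jacot,als}. We use this fact in a form close to that of \cite{li}, together with their observation that a symmetric initialization makes the gradients of the inner layers vanish. The limiting kernels were computed in \cite{cho,dfs}. Two further ideas come from earlier work. Chatziafratis, Roughgarden and Wang \cite{crw} used training examples as instructions, showing that online gradient descent performs general computation on a suitably \emph{ordered} stream. Here all examples are present at every step, so they must also schedule one another. The use of a single large step to create features appears in \cite{dm,dls}. There it is the first step of a schedule. Here the step size never changes, and the data decide when the large update occurs and what it contains.

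\subsection{Generalization}
Optimal kernel rates for deep ReLU networks were obtained in \cite{li} for classification and in \cite{zhou} for regression. Separations between depths by gradient methods, such as \cite{sl,ndl}, and the hierarchical learning result of \cite{daniely}, freeze layers or train them in turn. The simulation theorems of \cite{as,akmss} are the closest predecessors of ours. They allow arbitrary hypotheses and need no extra data, but use designed networks. Medvedev et al.\ \cite{pds} study how a shifted training distribution makes learning tractable. Their shifted inputs are labeled by the target and so reveal information about it. Our auxiliary labels are fixed in advance, but our inputs use additional coordinates. Lower bounds for standard networks rely on gradient noise \cite{as,ab,ss}, or on conditions on the inputs, the step size and the trajectory \cite{bs}.

\section{Preliminaries}

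\paragraph{Notation}
The depth $L\ge2$ is fixed. Positive constants $C,c$ depend only on $L$ and may change between occurrences. We write $\poly$ for a quantity bounded by a polynomial in the parameters $d,n,s$ introduced below. The norm of a vector is Euclidean, that of a tuple of matrices is the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Datasets are multisets, and sums over them count multiplicities.

For $\x\in\R^D$ and $\sigma(t)=\max\{t,0\}$, the network of width $m$ is
\[
h^0(\x)=\x,\qquad h^l(\x)=\sqrt{2/m}\,\sigma(\W^lh^{l-1}(\x))\quad(l\in[L]),\qquad f_\W(\x)=\ba^\top h^L(\x).
\]

\begin{assumption}[Symmetric initialization]\label{ass:init}
The width $m$ is even. The entries of $\W^1(0),\dots,\W^{L-1}(0)$ and of the first $m/2$ rows of $\W^L(0)$ are independent standard Gaussians. For $r\le m/2$, row $r+m/2$ of $\W^L(0)$ equals row $r$, and $a_{r+m/2}=-a_r\in\{\pm1\}$.
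\end{assumption}

This assumption is in force throughout.

\begin{definition}[Gradient descent]
Let $\ell(t)=\log(1+e^{-t})$. GD on a dataset $Z$ keeps $\ba$ fixed and iterates
\[
\W(t+1)=\W(t)-\frac{\eta}{|Z|}\sum_{(\x,y)\in Z}\nabla_\W\,\ell\big(yf_{\W(t)}(\x)\big).
\]
Gradients are computed by backpropagation with $\sigma'(0)=1$.
\end{definition}

A \emph{sample} is a family $S=(\z_j,y_j)_{j\in\mathcal I}$ in $\{\pm1\}^d\times\{\pm1\}$ with $\mathcal I\subseteq[n]$. It is \emph{full} if $\mathcal I=[n]$. Let $\e_0,\dots,\e_d,\e'_1,\dots,\e'_n$ be the first coordinate vectors of $\R^D$. The network receives the $j$th example as the unit vector $\bu(\z_j,j)$, where
\[
\bu(\z,j)=\alpha\Big(\e_0+\sum_{i=1}^dz_i\e_i+\e'_j\Big),\qquad \alpha=(d+2)^{-1/2}.
\]
That is, we append a constant, a one-hot index and zeros. We identify $S$ with this dataset.

\begin{definition}[Learner]
A learner of size $s$ is a Boolean circuit with at most $s$ gates of fan-in two. For some fixed odd $J\le s$, it maps each sample $S$ to the coefficients of multilinear polynomials $p_1,\dots,p_J$ of degree at most two. These have integer coefficients in $[-s,s]$ and no zero on $\{\pm1\}^d$. Its hypothesis is
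\begin{equation}\label{eq:hyp}
h_S(\z)=\sign\sum_{j=1}^J\sign p_j(\z).
\end{equation}
\end{definition}

Any polynomial-time algorithm with such outputs gives a learner of polynomial size once its random bits are fixed. The form \eqref{eq:hyp} covers parities, quadratic polynomials over $\mathbb F_2$, and DNF formulas and decision trees of polynomial size.

\paragraph{Error decomposition}
For a test pair $(\z,y)$ let $\err(\W)=\Pb(yf_\W(\bu(\z,1))\le0)$. Then
\[
\err(\W(T))\le\Pb\big(h_S(\z)f_{\W(T)}(\bu(\z,1))\le0\big)+\Pb\big(h_S(\z)\ne y\big).
\]
The first term is the error made by GD in simulating the learner, and we show that it is zero. The second is the learner's own error.

\section{Main Results}

Section~\ref{sec:opt} states the simulation theorem, Section~\ref{sec:gen} derives rates from it, and Section~\ref{sec:sq} treats i.i.d.\ data.

\subsection{Optimization Analysis}\label{sec:opt}

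\begin{theorem}\label{thm:main}
For every learner of size $s$ there are a dimension $D$, a dataset $A\subset S^{D-1}\times\{\pm1\}$, a time $T$ and numbers $\eta_0,\gamma_0>0$, with $D,|A|,T,\eta_0,1/\gamma_0\le\poly$, such that the following holds. Let $m\ge\poly\cdot\log(2/\delta)$ and $\eta=\eta_0\sqrt m$. With probability at least $1-\delta$ over the initialization, for every full sample $S$, GD on $S\cup A$ satisfies
\[
h_S(\z)\,f_{\W(T)}(\bu(\z,j))\ge\gamma_0\sqrt m\qquad\text{for all }\z\in\{\pm1\}^d,\ j\in[n].
\]
\end{theorem}

\begin{remark}[Proof sketch]
At this step size the logistic loss saturates, so only misclassified examples contribute to the gradient. While the weights stay near their initialization, GD is therefore a batch kernel perceptron. We prescribe the inner products among a set of \emph{light} examples so that the perceptron counts time, reads $S$ and evaluates the learner's circuit (Lemma~\ref{lem:program}).

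This alone cannot suffice, since a kernel predictor of polynomial norm cannot express most parities. We add \emph{heavy} examples, with very large multiplicities, in close pairs with opposite labels. In the first step the two members of a pair almost cancel, and the remainder classifies both correctly with a tiny margin (Lemma~\ref{lem:twins}). They then stay silent while the circuit runs. Finally the output gates push one member of each pair across the decision boundary. The resulting update is large and is chosen by the circuit. It turns neurons of the last hidden layer into the threshold functions of \eqref{eq:hyp} (Lemma~\ref{lem:write}).
\end{remark}

\begin{remark}[Arbitrary hypotheses]\label{rem:trans}
No restriction on the hypotheses is needed if the test inputs are known during training. Place $n'$ test inputs $\z'_j$ in designated positions of $S$, with dummy labels. The circuit runs an arbitrary polynomial-time learning algorithm on the other positions and evaluates its hypothesis on each $\z'_j$. It outputs the polynomial $2\z'_j\cdot\z-2d+1$ if the prediction is positive and the constant $-1$ otherwise, followed by $n'-1$ constants $+1$. Then \eqref{eq:hyp}, and hence the trained network, reproduces every prediction.
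\end{remark}

\subsection{Generalization Analysis}\label{sec:gen}

\begin{theorem}\label{thm:rate}
Let $\mathcal C$ be a finite class, and suppose that the learner returns a member of $\mathcal C$ consistent with $S$ whenever one exists. Let $S$ consist of $n$ i.i.d.\ inputs from any distribution, labeled by a member of $\mathcal C$. In the setting of Theorem~\ref{thm:main}, with probability at least $1-2\delta$,
\[
\err(\W(T))\le\frac{\log|\mathcal C|+\log(1/\delta)}{n}.
\]
With width and number of steps polynomial in $d$ and $n$, this gives the rates $O(d/n)$ for parities, $O(d^2/n)$ for quadratic polynomials over $\mathbb F_2$, and $O(\log d/n)$ for the XOR of two unknown coordinates.
\end{theorem}

\begin{remark}[Optimality]
The three classes have VC dimension of order $d$, $d^2$ and $\log d$, so these rates are minimax optimal up to constants \cite{ehkv}. A margin bound cannot give the first two. For any feature map $\phi$ with $\|\phi\|\le1$ and uniform $\z$, Bessel's inequality gives $\sum_\chi\|\E\chi(\z)\phi(\z)\|^2\le1$, where $\chi$ ranges over parities. Hence all but a $2^{-d/2}$ fraction of parities have margin at most $2^{-d/4}$ on the cube.
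\end{remark}

The second hidden layer is needed for these results.

\begin{theorem}\label{thm:depth}
Let $d$ be even, $\z$ uniform, $\mathcal C$ the class of quadratic polynomials over $\mathbb F_2$, and $n\ge4(d^2+1+\log(1/\delta))$. For every target in $\mathcal C$, the network of Theorem~\ref{thm:rate} has logistic risk at most $e^{-\gamma_0\sqrt m}$ with probability at least $1-2\delta$. For one such target, every function $\sum_ra_r\sigma(\mathbf w_r\cdot\z+b_r)$ with $\sum_r|a_r|(\|\mathbf w_r\|_1+|b_r|)\le2^{d/16}$ has logistic risk at least $\log2-C2^{-d/16}$.
\end{theorem}

The lower bound is a version of the classical one for the inner product function \cite{hajnal}. The new part is that GD finds the deep representation.

\subsection{Learning beyond statistical queries}\label{sec:sq}

The auxiliary examples can be absorbed into the distribution. Recall that a statistical query of tolerance $\beta$ returns the expectation of a chosen function $\phi(\x,y)\in[-1,1]$ up to an adversarial error of at most $\beta$.

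\begin{theorem}\label{thm:sq}
For every $d$ and $\delta\in(0,1/2)$ there are a distribution $\mathcal P$ on the unit ball of $\R^D$, a class $\mathcal C$ of $2^d$ functions with values in $\{\pm1\}$, and $N,m,T,\eta$, where $D,N,m,T,\eta$ are polynomial in $d$ and $1/\delta$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every target in $\mathcal C$, with probability at least $1-\delta$, $T$ steps of GD on $N$ i.i.d.\ examples give a classifier whose error under $\mathcal P$ is at most $\delta$.
\item For every algorithm that makes at most $2^{d/4}$ statistical queries of tolerance $2^{-d/4}$, there are valid answers under which its expected error on a uniformly random target is at least $1/2-\delta-2^{1-d/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
Separations of this kind were known for designed networks \cite{as,akmss}. Theorem~\ref{thm:sq} is consistent with the lower bounds for noisy gradients, because our construction resolves the contribution of a single example. It does not show that GD learns parities from uniform examples alone. It shows that a proof of the contrary must use more than SQ hardness and the fact that the network is standard.
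\end{remark}

\section{Conclusion and Future Work}

A fixed dataset can make GD on a standard deep ReLU network execute an efficient learning algorithm and inherit its rate. Neither the NTK margin nor the SQ model limits what this training procedure can learn.

Several questions remain. Our hypotheses use only two layers of thresholds, and one would like networks of depth $L$ to output threshold circuits whose depth grows with $L$. We also need a large step size and a prescribed stopping time, and we make no claim about the loss on $A$. Whether a convergent run with small steps is equally powerful is open. Finally, it would be interesting to remove the index coordinates.

\appendix

\section{Technical Lemmas}

Put $\U=\W/\sqrt m$, $\bar\ba=\ba/\sqrt m$ and $F_\U=f_\W/\sqrt m$. Then $h^l=\sqrt2\sigma(\U^lh^{l-1})$, $F_\U=\bar\ba^\top h^L$ and $\nabla_\U F=\nabla_\W f$. With $\tau=\eta/(\sqrt m|Z|)$, GD reads
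\begin{equation}\label{eq:gd}
\U(t+1)=\U(t)+\tau\sum_{(\x,y)\in Z}\frac{y\,\nabla F_{\U(t)}(\x)}{1+\exp(\sqrt m\,yF_{\U(t)}(\x))}.
\end{equation}
A subscript $0$ refers to the initialization, and $\Sigma(\x)$ is the diagonal activation matrix of layer $L$. Paired neurons cancel, so
\begin{equation}\label{eq:sym}
F_0=0,\qquad \U^L(0)^\top\Sigma_0(\x)\bar\ba=0.
\end{equation}
Thus $\nabla F_0(\x)$ vanishes in the first $L-1$ layers. In the last it equals $\sqrt2\,\Sigma_0(\x)\bar\ba\,h_0^{L-1}(\x)^\top$.

\subsection{Properties of the Initialization}

Let $\kappa_1(t)=(\sqrt{1-t^2}+(\pi-\arccos t)t)/\pi$, let $\kappa$ be its $(L-1)$-fold composition, and set
\[
k(t)=\kappa(t)\Big(1-\frac{\arccos\kappa(t)}\pi\Big),\qquad k_o(t)=k(t)-k(-t).
\]

\begin{lemma}\label{lem:kernel}
The functions $\kappa$ and $k$ map $[-1,1]$ into $[0,1]$ and equal $1$ at $1$. On $(-1,1)$ they are smooth and positive, with positive first and second derivatives. For $0\le\theta\le1$,
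\[
c\theta^2\le1-\kappa(\cos\theta)\le\theta^2/2,\qquad\arccos\kappa(\cos\theta)\le\theta,\qquad1-k(\cos\theta)\le\theta.
\]
\end{lemma}
\begin{proof}
We have $\kappa_1(-1)=0$, $\kappa_1(1)=1$, $\kappa_1'(t)=1-\arccos(t)/\pi$ and $\kappa_1''>0$. Also $k=\kappa/2+\kappa\arcsin(\kappa)/\pi$. The first assertions follow by the chain rule. On $[0,1]$ we have $1/2\le\kappa_1'\le1$, so $2^{1-L}(1-t)\le1-\kappa(t)\le1-t$. This gives the first two estimates, and then $1-k(\cos\theta)\le\theta^2/2+\theta/\pi\le\theta$.
\end{proof}

Let $g$ be the centered Gaussian process on the sphere with covariance $\kappa(\x\cdot\x')$, and let $I(\x)=\I\{g(\x)\ge0\}$. Then $\Pb(I(\x)\ne I(\x'))=\arccos\kappa(\x\cdot\x')/\pi\le C\|\x-\x'\|$. Define
\[
\psi(a,b)=\sigma(a+b)-\sigma(a-b)=b+\sign(ab)\min\{|a|,|b|\}.
\]
This function is $1$-Lipschitz in $a$, and it is odd and $2$-Lipschitz in $b$. Write $[\x]$ for the unit mass at $\x$. For a signed measure $\nu=\sum_i\nu_i[\x_i]$ on the sphere, put
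\begin{gather*}
\U_\nu=\U(0)+\sum_i\nu_i\nabla F_0(\x_i),\\
\Delta_\nu(\x)=\sqrt2\sum_i\nu_iI(\x_i)\kappa(\x_i\cdot\x),\qquad
\Phi_\nu(\x)=\frac1{\sqrt2}\,\E\,\psi(g(\x),\Delta_\nu(\x)).
\end{gather*}
Part (d) below describes the network after such an update, which need not be small.

\begin{lemma}\label{lem:init}
Let $\mathcal X\subset S^{D-1}$ be finite. Let $\mathcal N$ be a finite nonempty set of signed measures on $\mathcal X$, each with at most $P$ atoms and total variation at most $P$, where $P\ge1$. Let $0<\epsilon_0\le\rho\le1$ and $m\ge CD+C(P/\epsilon_0)^C\log(2|\mathcal X||\mathcal N|/\delta)$. With probability at least $1-\delta$, for all $\x,\x'\in\mathcal X$ and $\nu\in\mathcal N$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|\U^l(0)\|_2\le C$ for all $l$;
\item $|\langle\nabla F_0(\x),\nabla F_0(\x')\rangle-k(\x\cdot\x')|\le\epsilon_0$;
\item at most $C\rho^{2/3}m$ entries of $\W^L(0)h_0^{L-1}(\x)$ have absolute value at most $\rho^{2/3}$;
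\item $|F_{\U_\nu}(\x)-\Phi_\nu(\x)|\le\epsilon_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the standard bound $C\sqrt m$ on the norm of a Gaussian matrix with at most $m$ rows and columns \cite[Theorem 4.4.5]{vershynin}.

Let $\epsilon_1=c\epsilon_0^3/P^5$. Given the outputs $h,h'$ of layer $l-1$ at $\x,\x'$, the inner product at layer $l$ is an average of $m$ independent subexponential variables with mean $\|h\|\|h'\|\kappa_1(h\cdot h'/(\|h\|\|h'\|))$ \cite{cho}. This mean is Lipschitz in the Gram matrix of $h,h'$ while their norms lie in $[1/2,2]$. By Bernstein's inequality and induction on $l$, the kernel $\hat\kappa(\x,\x')=h_0^{L-1}(\x)\cdot h_0^{L-1}(\x')$ is within $\epsilon_1$ of $\kappa(\x\cdot\x')$ on $\mathcal X$, with probability at least $1-\delta/3$.

Condition on such lower layers. The entries $g_r(\x)$ of $\W^L(0)h_0^{L-1}(\x)$ with $r\le m/2$ are independent Gaussian processes with covariance $\hat\kappa$. Let $I_r=\I\{g_r\ge0\}$. Summing over paired neurons gives the exact formulas
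\begin{align*}
\langle\nabla F_0(\x),\nabla F_0(\x')\rangle&=\frac2m\sum_{r\le m/2}2I_r(\x)I_r(\x')\hat\kappa(\x,\x'),\\
F_{\U_\nu}(\x)&=\frac2m\sum_{r\le m/2}\frac1{\sqrt2}\,\psi\Big(g_r(\x),\sqrt2\sum_i\nu_iI_r(\x_i)\hat\kappa(\x_i,\x)\Big).
\end{align*}
The summands are bounded by $CP$. By Hoeffding's inequality and a union bound, these averages and the fraction in (c) are all within $\epsilon_0/2$ of their means. This proves (c), since $g_r(\x)$ has bounded density.

It remains to compare the means with their limits. The Powers--St{\o}rmer inequality \cite{ps} states that $\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_{\rm tr}$ for positive semidefinite $B,B'$. So on any $P+1$ points, $g_r$ and $g$ can be coupled with mean squared distance at most $CP^2\epsilon_1$. At each point their signs then differ with probability at most $C(P^2\epsilon_1)^{1/3}$. Replacing $(g_r,\hat\kappa)$ by $(g,\kappa)$ thus changes the means by at most $CP(P^2\epsilon_1)^{1/3}\le\epsilon_0/2$. The new means are $k(\x\cdot\x')$ and $\Phi_\nu(\x)$.
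\end{proof}

\subsection{Properties of Perturbation Terms}

The next estimate is of a standard type \cite{als,li}. Its proof is short when $L$ is fixed.

\begin{lemma}\label{lem:pert}
On the event of Lemma~\ref{lem:init}, let $\U,\U'$ be within distance $\rho$ of $\U(0)$. Then $\|\nabla F_\U(\x)\|\le C\|\x\|$ for all $\x\in\R^D$. For $\x\in\mathcal X$,
\begin{gather*}
\|\nabla F_\U(\x)-\nabla F_0(\x)\|\le C\rho^{1/3},\\
|F_{\U'}(\x)-F_\U(\x)-\langle\nabla F_0(\x),\U'-\U\rangle|\le C\rho^{1/3}\|\U'-\U\|.
\end{gather*}
\end{lemma}
\begin{proof}
All layers have bounded spectral norm. This gives the first bound, and shows that for $\x\in\mathcal X$ the vectors $h^l$ and $\U^lh^{l-1}$ move by at most $C\rho$. A neuron of layer $L$ not counted in Lemma~\ref{lem:init}(c) changes its activation only if its entry of $\U^Lh^{L-1}$ moves by at least $\rho^{2/3}/\sqrt m$. At most $C\rho^{2/3}m$ entries do so. Hence $\|(\Sigma-\Sigma_0)\bar\ba\|\le C\rho^{1/3}$, which bounds the change in the gradient of layer $L$. By \eqref{eq:sym},
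\[
\|(\U^L)^\top\Sigma\bar\ba\|\le\|\U^L-\U^L(0)\|_2+\|\U^L(0)\|_2\|(\Sigma-\Sigma_0)\bar\ba\|\le C\rho^{1/3},
\]
which bounds the gradients of the other layers. Along the segment from $\U$ to $\U'$ the output is continuous and piecewise polynomial, and backpropagation gives its derivative at all but finitely many points. Integration gives the last bound.
\end{proof}

\section{Proofs for Optimization}

We prove three lemmas about the infinite-width objects and then transfer them to GD. Vectors called \emph{new} are orthonormal and lie in coordinates not otherwise used. The dimension $D$ is the total number of coordinates.

\subsection{Keeping Heavy Examples Silent}

Let $\bc_1,\dots,\bc_M$ be unit vectors with weights $K_1,\dots,K_M$, and let $\bar K=\max_iK_i$. Take new vectors $\bo_1,\dots,\bo_M$, an angle $\zeta>0$ and numbers $K_i'\in[K_i,2K_i]$. Define
\begin{equation}\label{eq:twins}
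\x_i^\pm=\cos\zeta\,\bc_i\pm\sin\zeta\,\bo_i,\qquad\nu^\sharp=\frac12\sum_iK_i'\big([\x_i^+]-[\x_i^-]\big).
\end{equation}

\begin{lemma}\label{lem:twins}
There are constants $C_1\ge1$ and $c_1>0$ such that the following holds if $\min_iK_i\ge C_1M$ and $\zeta\le c_1/\bar K$. We have $\Phi_{\nu^\sharp}(\x)=0$ whenever $\x$ is orthogonal to all $\bo_i$, and
\[
\zeta^2\le\pm\Phi_{\nu^\sharp}(\x_i^\pm)\le3\bar K\zeta^2\qquad(i\in[M]).
\]
\end{lemma}
\begin{proof}
The reflection that negates all $\bo_i$ preserves the law of $g$ and negates $\nu^\sharp$. Since $\psi$ is odd in its second argument, $\Phi_{\nu^\sharp}$ is odd under this reflection. This proves the first claim, and shows that $\Phi_{\nu^\sharp}(\x_i^-)=-\Phi_{\nu^\sharp}(\x_i^+)$.

Fix $i$ and write $g^\pm=g(\x_i^\pm)$ and $\Delta^\pm=\Delta_{\nu^\sharp}(\x_i^\pm)$. Let $X=g^++g^-$, $X'=g^+-g^-$ and $\mu=K_i'(1-\kappa(\cos2\zeta))/\sqrt2$. By Lemma~\ref{lem:kernel},
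\[
\E X'^2\le4\zeta^2,\qquad cK_i\zeta^2\le\mu\le2\sqrt2\bar K\zeta^2\le\zeta.
\]
For $i'\ne i$ the four inner products $\x_i^\pm\cdot\x_{i'}^\pm$ coincide. Therefore $\Delta^+-\Delta^-=\mu(I(\x_i^+)+I(\x_i^-))$.

Let $\mathcal B$ be the event that $|X|\le|X'|+2\mu$ or that $I(\x_{i'}^+)\ne I(\x_{i'}^-)$ for some $i'\ne i$. Outside $\mathcal B$, the numbers $g^\pm$ have the same sign and $|g^\pm|>\mu\ge|\Delta^\pm|$. So $\psi(g^+,\Delta^+)-\psi(g^-,\Delta^-)=4\mu I(\x_i^+)$ there. On $\mathcal B$ this difference is at most $|X'|+4\mu$ in absolute value.

Reflecting $\bo_i$ alone shows that $X'$ is uncorrelated with $X$ and with all $g(\x_{i'}^\pm)$, $i'\ne i$. It is thus independent of them, and $\Pb(\mathcal B\mid X')\le C(M\zeta+|X'|+\mu)$. Consequently
\[
\big|2\sqrt2\,\Phi_{\nu^\sharp}(\x_i^+)-2\mu\big|\le\E\big[(|X'|+8\mu)\I_{\mathcal B}\big]\le CM\zeta^2.
\]
For large $C_1$ the right side is at most $\mu$, and $\mu\ge2\sqrt2\zeta^2$. Both bounds follow.
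\end{proof}

\subsection{Writing a Hypothesis in One Step}

For $\varsigma\in\{\pm1\}^M$ let $\nu(\varsigma)=\sum_i\varsigma_iK_i[\bc_i]$. We call the $\bc_i$ \emph{sites}.

\begin{lemma}\label{lem:write}
There are sites $\bc_i$, weights $K_i\ge C_1M$ and numbers $\varepsilon,\gamma_0>0$, depending only on $d,s,J,L$, with $M,\bar K,1/\varepsilon,1/\gamma_0\le\poly$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|\bc_i\cdot\e_0|\le\alpha$, and $\bc_i\cdot\bn_{i'}=\varepsilon\I\{i=i'\}$ for orthonormal vectors $\bn_1,\dots,\bn_M$ that are orthogonal to $\e_0,\dots,\e_d,\e'_1,\dots,\e'_n$.
\item A circuit of size $\poly$ maps the coefficients of any hypothesis $h$ of the form \eqref{eq:hyp} to signs $\varsigma$ with $h(\z)\Phi_{\nu(\varsigma)}(\bu(\z,j))\ge2\gamma_0$ for all $\z$ and $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the sites by $i=(j,\omega,Q,\xi,b)$, where $j\in[J]$, $\omega\in\{\pm1\}$, $Q\subseteq[d]$ with $|Q|\le2$, $\xi\in\{\pm1\}^Q$ and $b\in[2s]$. Let $\theta=c_2\alpha^2J^{-5}$ for a small constant $c_2$, and let $\varepsilon=\theta^2/M$. With new vectors $\bb_j$ and $\bn_i$, put
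\[
\bar\bc_{j,\omega}=\sqrt{1-\theta^2}\,\bb_j+\omega\theta\e_0,\qquad
\bc_i=\sqrt{1-\theta^2-(|Q|+1)\varepsilon^2}\,\bb_j+\omega\theta\e_0+\varepsilon\sum_{q\in Q}\xi_q\e_q+\varepsilon\bn_i.
\]
Then (a) holds, and $\bc_i$ is within $C\varepsilon$ of its \emph{anchor} $\bar\bc_{j,\omega}$. Write $\xi^Q=\prod_{q\in Q}\xi_q$ and define
\[
\lambda_{Q,\omega}=\sum_\xi\xi^Q\kappa\Big(\alpha\omega\theta+\alpha\varepsilon\sum_{q\in Q}\xi_q\Big).
\]
This finite difference equals $(2\alpha\varepsilon)^{|Q|}\kappa^{(|Q|)}(t)$ for some $|t|\le1/2$. By Lemma~\ref{lem:kernel} it lies between $c(\alpha\varepsilon)^2$ and $C$. Set $K_i=\Lambda/\lambda_{Q,\omega}$, where $\Lambda=CM/\theta\ge1/\theta$ is large enough that $K_i\ge C_1M$.

Let $p_{j,Q}$ be the coefficient of $\z^Q$ in $p_j$. Choose $\varsigma_i=\omega\xi^Q$ if $b\le s+p_{j,Q}$, and $\varsigma_i=-\omega\xi^Q$ otherwise. The sum over $b$ is then $2\omega\xi^Qp_{j,Q}$. Fix an embedded input $\bu$ with cube part $\z$. Since $\bc_i\cdot\bu=\alpha\omega\theta+\alpha\varepsilon\sum_{q\in Q}\xi_qz_q$, the substitution $\xi_q\mapsto\xi_qz_q$ gives the exact identity
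\begin{equation}\label{eq:payload}
\sum_{i\text{ with anchor }\bar\bc_{j,\omega}}\varsigma_iK_i\,\kappa(\bc_i\cdot\bu)=2\omega\Lambda\,p_j(\z).
\end{equation}
Let $\Delta=\Delta_{\nu(\varsigma)}(\bu)$. As $\E I(\bc_i)=1/2$, summing \eqref{eq:payload} over $j$ and $\omega$ shows that $\E\Delta=0$.

Put $\chi_j=I(\bar\bc_{j,+})-I(\bar\bc_{j,-})$. Let $\mathcal B$ be the event that $I$ differs between some site and its anchor, or that two of the $\chi_j$ are nonzero, or that $|g(\bu)|>\Lambda$. Outside $\mathcal B$ we have $\Delta=2\sqrt2\Lambda\sum_j\chi_jp_j(\z)$, with at most one nonzero term. Since $|p_j(\z)|\ge1$, it follows that
\begin{equation}\label{eq:gate}
\psi(g(\bu),\Delta)-\Delta=g(\bu)\sum_j\chi_j\sign p_j(\z)\qquad\text{outside }\mathcal B.
\end{equation}
On $\mathcal B$ the two sides differ by at most $(J+1)|g(\bu)|$.

To bound $\Pb(\mathcal B)$, let $X_j$ and $X_j'$ be the sum and the difference of $g(\bar\bc_{j,+})$ and $g(\bar\bc_{j,-})$. Then $\E X_j'^2\le C\theta^2$, and $\chi_j\ne0$ implies $|X_j|\le|X_j'|$. Reflecting $\e_0$ shows that the sums are independent of the differences. For $j\ne j'$ the correlation of $X_j$ and $X_{j'}$ tends to $\kappa(0)\in(0,1)$ as $\theta\to0$, so their joint density is bounded. Hence $\Pb(\chi_j\chi_{j'}\ne0)\le C\E|X_j'X_{j'}'|\le C\theta^2$, and
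\[
\Pb(\mathcal B)\le C(M\varepsilon+J^2\theta^2+\Lambda^{-2})\le CJ^2\theta^2.
\]
By H\"older's inequality, $\E|g(\bu)|\I_{\mathcal B}\le C(J\theta)^{3/2}$.

Finally, $\E g(\bu)I(\x)=\kappa(\bu\cdot\x)/\sqrt{2\pi}$. So $\E g(\bu)\chi_j=(\kappa(\alpha\theta)-\kappa(-\alpha\theta))/\sqrt{2\pi}$, which is the same for all $j$ and at least $c\alpha\theta$. Since $J$ is odd, $h(\z)\sum_j\sign p_j(\z)\ge1$. Taking expectations in \eqref{eq:gate} yields
\[
\sqrt2\,h(\z)\Phi_{\nu(\varsigma)}(\bu)\ge c\alpha\theta-CJ^{5/2}\theta^{3/2}\ge c\alpha\theta/2
\]
for small $c_2$. This proves (b).
\end{proof}

\subsection{Running the Learner on a Kernel Perceptron}

The \emph{kernel perceptron} on a dataset $Z$ is the sequence of functions
\[
G_1(\x)=\frac12\sum_{(\x',y')\in Z}y'k(\x'\cdot\x),\qquad
G_{t+1}(\x)=G_t(\x)+\sum_{(\x',y')\in Z:\ y'G_t(\x')<0}y'k(\x'\cdot\x).
\]
The \emph{score} of an example $(\x,y)$ at time $t$ is $yG_t(\x)$. The example \emph{fires} if its score is negative. Fix the sites of Lemma~\ref{lem:write}, and let $\varsigma(S)$ be the signs that encode $h_S$.

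\begin{lemma}\label{lem:program}
There are a dataset $A_0$ of unit vectors orthogonal to all $\bo_i$, and numbers $T$, $H\ge1$ and $\vartheta\in(0,1]$, with $|A_0|,T,H,1/\vartheta\le\poly$, such that the following holds. For every sample $S$ and every $\zeta\le1$, the kernel perceptron on $S\cup A_0$ satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|G_t(\x)|\ge\vartheta$ for all inputs $\x$ of $S\cup A_0$ and all $t\le T-2$;
\item $|G_t(\x_i^\pm)|\le6H$ for $t\le T-2$, and $\varsigma_i(S)G_{T-1}(\x_i^\pm)\le-22\bar KH$.
\end{enumerate}
\end{lemma}
\begin{proof}
Steps 1 and 2 describe the intended run. Steps 3 and 4 construct $A_0$, and Step 5 verifies the run.

\paragraph{Step 1: reading the sample.}
We will arrange that $G_t$ is positive on the inputs of $S$ up to a time $t_*$, and negative afterwards. The negative examples of $S$ then fire at times $t\le t_*$, and the positive ones at later times. Let $Y_y(\x)=\sum_{j:y_j=y}k(\bu(\z_j,j)\cdot\x)$. The contribution of $S$ to $G_t$ is
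\[
R_t=\big(\tfrac12+\max\{t-1-t_*,0\}\big)Y_+-\big(\tfrac12+\min\{t-1,t_*\}\big)Y_-.
\]
Since $Y_\pm\ge0$ and $Y_++Y_-\le n$, we have $|R_t|\le nt$ and
\begin{equation}\label{eq:drift}
|R_t+tY_-|\le n\quad(t\le t_*),\qquad|R_t-tY_+|\le n(t_*+1)\quad(t>t_*).
\end{equation}
A \emph{probe} is a vector $\bv=(\xi\e_i+\xi'\e_j')/2$ with $i\in[d]$, $j\in[n]$ and $\xi,\xi'\in\{\pm1\}$. Only the $j$th example sees $\xi'$, so
\begin{equation}\label{eq:decode}
\sum_{\xi,\xi'}\xi\xi'\,Y_y\Big(\frac{\xi\e_i+\xi'\e'_j}2\Big)=
\begin{cases}\lambda\,(\z_j)_i&\text{if }j\in\mathcal I\text{ and }y_j=y,\\0&\text{otherwise,}\end{cases}
\end{equation}
where $\lambda=k(\alpha)+k(-\alpha)-2k(0)\ge c\alpha^2$.

Let $\beta=\lambda/20$. For each sign $y$, probe $\bv$ and integer $b$ with $|b|\le n/\beta+3$, create a \emph{test}. It has a time $t$ and a threshold $\varphi\in[tb\beta,tb\beta+1]$, and it \emph{succeeds} if $R_t(\bv)<\varphi$. Schedule the tests with $y=-1$ two time steps apart, starting at $\lceil(n+1)/\beta\rceil$, and let $t_*$ be two more than the last of these times. Schedule those with $y=+1$ two steps apart, starting at $\lceil(n(t_*+1)+1)/\beta\rceil$.

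By \eqref{eq:drift}, $|R_t(\bv)-tyY_y(\bv)|+1\le t\beta$ for each test. So success implies $yY_y(\bv)<(b+1)\beta$, and failure implies $yY_y(\bv)\ge(b-1)\beta$. For given $y$ and $\bv$, the lowest test fails and the highest succeeds. The least successful $b$ is therefore within $2$ of $yY_y(\bv)/\beta$. Hence the outcomes determine the left side of \eqref{eq:decode} up to $8\beta<\lambda/2$, and $S$ is recovered from them by integer arithmetic.

The inner product of a probe with an embedded input takes at most five values. So $R_t(\bv)$ is determined by ten counts, and takes at most $(n+1)^{10}$ values as $S$ varies. We choose $\varphi$ in its unit interval at distance at least $\vartheta=(n+1)^{-10}/4$ from all of them.

\paragraph{Step 2: the circuit.}
Compose this decoding with the learner and with the circuit of Lemma~\ref{lem:write}. We obtain a circuit of $\poly$ many NOR gates of fan-in at most two, whose inputs indicate the successful tests. For each site $i$ it has two output gates of its own, computing $\I\{\varsigma_i(S)=1\}$ and $\I\{\varsigma_i(S)=-1\}$. Output gates feed no other gate. Give each gate a time that exceeds the times of its inputs and is at least two after the last test. Give all output gates the same last time, and call it $T-2$. Let $E=nT+2$.

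\paragraph{Step 3: the units.}
The dataset $A_0$ is a union of \emph{units}. Each unit $p$ has a unit vector $\x_p$ and is of one of the following kinds.
\begin{itemize}[leftmargin=*]
\item A test of time $t$ has a \emph{sensor} of time $t$, consisting of $w_1$ copies of $(\x_p,+1)$. It also has a \emph{compensator} $p'$ of time $t+1$, consisting of $w_1$ copies of $(\x_{p'},-1)$.
\item Each gate is a unit, and there is one \emph{clock} of each time $t\le T-2$. These consist of $w_2$ copies of both $(\x_p,+1)$ and $(-\x_p,-1)$.
\item One \emph{bias} unit consists of $w_3$ copies of both $(\x_p,+1)$ and $(-\x_p,-1)$.
\end{itemize}
Let $N_1$ be the number of units, and let $y_p$ be the label of $\x_p$. When all examples of $p$ fire, they add a function $\Psi_p$ to $G_t$. For sensors and compensators $\Psi_p(\x)=y_pw_1k(\x_p\cdot\x)$. For the other units it is the odd function $w_2k_o(\x_p\cdot\x)$ or $w_3k_o(\x_p\cdot\x)$.

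In the intended run the bias never fires, and every other unit can fire only at its own time. A clock always does. A sensor and its compensator do so exactly when their test succeeds, and a gate does so exactly when its value is $1$.

\paragraph{Step 4: the geometry.}
Let $H=4w_1$. Write $\x_p=\bv_p+\tilde\x_p$, where the $\tilde\x_p$ lie in $N_1$ unused coordinates. The parts $\bv_p$ are zero except in the following cases.
\begin{itemize}[leftmargin=*]
\item For a sensor and its compensator, $\bv_p$ is the probe of the test.
\item For the bias and for the clock of time $t_*$, $\bv_p$ is the multiple of $\e_0$ for which $\Psi_p$ equals $4H$ and $-2H$, respectively, on all embedded inputs.
\item For the output gate of $\varsigma_i=\pm1$, $\bv_p$ is the multiple of $\bn_i$ with $w_2k_o(\bv_p\cdot\bc_i/2)=\mp28\bar KH$.
\end{itemize}
If $p\ne q$ are both sensors or compensators, we require $\x_p\cdot\x_q=\bv_p\cdot\bv_q$. All other inner products between distinct units are zero, except for the following \emph{links}.
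\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item If $q$ is the clock of time $t$ and $p$ has time $t+1$, then $y_p\Psi_q(\x_p)=-2H$.
\item If $q$ is the clock of time $t$ and $p\ne q$ has time $t$, then $y_p\Psi_q(\x_p)=2H$.
\item If gate $q$ feeds gate $p$, then $\Psi_q(\x_p)=2E$. If the test of sensor $q$ feeds gate $p$, then $\Psi_q(\x_p)-w_1k(0)=2E$.
\item The inner product of the bias with each other $\x_p$ is such that $A_0$ contributes $2H+B_p$ to $y_pG_1(\x_p)$. Here $B_p$ is $-H$ for a clock, $-\varphi$ for a sensor, $w_1k(1/2)/2$ for a compensator and $-E$ for a gate. For the first clock the contribution is $B_p$ instead.
\end{enumerate}

We check that such vectors exist. Since $k'(0)>0$, the equations $wk_o(t)=a$ and $w(k(t)-k(0))=a$ have a solution with $|t|\le C|a|/w$ whenever $|a|/w\le c$. In each equation above, $|a|$ is bounded in terms of quantities fixed before the relevant multiplicity. In (L4), for instance, $|a|\le CN_1w_2$. Choose the integers $w_1,w_2,w_3$ in this order, each a sufficiently large polynomial. Then all links, and all $\|\bv_p\|$ other than those of probes, are at most $1/(8N_1)$ in absolute value. The required Gram matrix of the $\tilde\x_p$ has diagonal entries $1-\|\bv_p\|^2\ge1/2$, and its other entries are at most $1/(4N_1)$ in absolute value. It is positive definite, so the vectors exist. We also take
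\[
w_1\ge CE^2,\qquad w_2\ge CN_1H^2,\qquad w_3\ge CN_1Tw_2.
\]
In particular $B_p\ge-H$ and $H\ge nT+w_1+2$.

\paragraph{Step 5: verification.}
Suppose that the run is as intended before time $t\le T-2$. Then
\begin{equation}\label{eq:G}
G_t=R_t+\frac12\sum_q\Psi_q+\sum_{q\text{ fired before }t}\Psi_q.
\end{equation}
For a sensor $q$ and its compensator $q'$, the sum $\Psi_q+\Psi_{q'}$ vanishes at every point that has the same inner product with $\x_q$ and $\x_{q'}$. Apart from the bias, the exceptions among the units are $q$ and $q'$, the gates fed by $q$, and the clocks linked to $q$ or $q'$. At time $t$, at most one sensor has fired while its compensator has not. We call its term \emph{pending}. It is bounded by $w_1$, and it is absent at the time of any sensor or gate.

First consider the example $(\x_p,y_p)$ of a unit of time $t_p$.

\emph{Case $t<t_p$.} The only linked units that can have fired are the inputs of a gate, and they increase its score. The score is at least $2H+B_p-nT-w_1\ge2$.

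\emph{Case $t=t_p$.} The preceding clock has removed the term $2H$, by (L1). For the first clock this term was absent from the start. The score is therefore as follows.
\begin{itemize}[leftmargin=*]
\item For a clock it is at most $-H+nT+w_1\le-2$.
\item For a sensor it is exactly $R_t(\bv_p)-\varphi$. This is negative precisely when the test succeeds, and has absolute value at least $\vartheta$.
\item For a compensator it is within $nT$ of $-w_1k(1/2)/2$ if its sensor fired, and within $nT$ of $w_1k(1/2)/2$ otherwise.
\item For a gate it is within $nT$ of $-E+2E\cdot(\text{number of inputs that fired})$. So it is at most $-2$ if none fired, and at least $2$ otherwise.
\end{itemize}

\emph{Case $t>t_p$.} If $p$ is not a clock, then (L1) and (L2) cancel. The links (L3) are positive inner products between positively labeled points, so they increase scores in both directions. If a gate has fired, it has added $w_2k_o(1)>0$ to its own score. If a sensor and its compensator have both fired, they have added $w_1(1-k(1/2))>0$ to each of their scores. The score is thus at least $2H+B_p-nT-w_1\ge2$. If $p$ is a clock, its own term $w_2k_o(1)$ exceeds the sum of all other terms, which is at most $CN_1H$, by at least $2$.

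Next consider the example $(-\x_p,-1)$ of a gate or clock. The odd terms of \eqref{eq:G} give it the same score as $(\x_p,+1)$, and the bounds on $R_t$ and on a pending term are unchanged. It remains to consider the sums $\Psi_q+\Psi_{q'}$. At most two of them are nonzero at $\pm\x_p$. By Taylor's theorem their even parts there are at most $CE^2/w_1+Cw_1H^2/w_2^2$, so they change the estimates above by at most $1$. Both examples of $p$ therefore behave in the same way, with margin at least $1$.

Both examples of the bias have score at least $w_3k_o(1)/2-T(n+2N_1w_2)\ge1$. On an embedded input, \eqref{eq:G} is within $nT+w_1$ of $H-2H\I\{t>t_*\}$. So $S$ also behaves as intended, with margin at least $1$. This completes the induction and proves (a). Formula \eqref{eq:G} now also holds for $t=T-1$.

Finally we evaluate \eqref{eq:G} at $\x_i^\pm$, where $\x_p\cdot\x_i^\pm=\cos\zeta\,\bv_p\cdot\bc_i$. Recall that $|\bc_i\cdot\e_0|\le\alpha$ and that $k_o$ is odd and increasing. In absolute value, the bias contributes at most $2H$, the clock of time $t_*$ at most $3H$, and $R_t$ together with a pending term at most $H$. The initial contributions of the two output gates of site $i$ cancel. At time $T-1$ exactly one of them has fired. As $\cos\zeta\ge1/2$, it has added a term of sign $-\varsigma_i(S)$ and size at least $28\bar KH$. All other terms vanish or cancel, which proves (b).
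\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

None of the objects in Lemmas~\ref{lem:write} and \ref{lem:program} depends on the normalized step size $\tau$. We choose $\tau=1/\poly$ below. Put $\zeta=\sqrt{7H\tau}$ and $K_i'=\tau\lceil K_i/\tau\rceil$. The dataset $A$ consists of $A_0$ and, for each $i$, of $K'_i/\tau$ copies of both $(\x_i^+,+1)$ and $(\x_i^-,-1)$. For small $\tau$, Lemma~\ref{lem:twins} applies and gives
\begin{equation}\label{eq:dead}
\Phi_{\nu^\sharp}=0\text{ on the inputs of }S\cup A_0,\qquad7H\tau\le\pm\Phi_{\nu^\sharp}(\x_i^\pm)\le21\bar KH\tau.
\end{equation}

We prove a robust statement, which is also needed for Theorem~\ref{thm:sq}. Let $r_0\in(0,1]$. Consider a dataset $Z=Z'\cup Z''$ in which every example of $Z'$ has the form $(r\x,y)$ with $(\x,y)\in S\cup A$ and $r\in[r_0,1]$. The \emph{mass} of $(\x,y)$ is the sum of these factors $r$. We call $Z$ an \emph{$(r_0,\epsilon)$-copy} of $S\cup A$ if
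\[
\sum_{\text{distinct }(\x,y)\in S\cup A}|\text{mass}-\text{multiplicity}|+\sum_{(\x,y)\in Z''}\|\x\|\le\epsilon.
\]

\begin{proposition}\label{prop}
There are $\tau$ and $\epsilon_*$, with $1/\tau,1/\epsilon_*\le\poly$, such that the following holds with probability at least $1-\delta$ if $m\ge\poly\cdot r_0^{-2}\log(2/\delta)$. For every sample $S$ and every $(r_0,\epsilon_*)$-copy $Z$ of $S\cup A$, GD on $Z$ with $\eta=\tau\sqrt m|Z|$ satisfies $h_S(\z)F_{\U(T)}(\bu(\z,j))\ge\gamma_0$ for all $\z,j$.
\end{proposition}

Theorem~\ref{thm:main} is the case $Z=S\cup A$ and $r_0=1$, with $\eta_0=\tau(n+|A|)$.

\begin{proof}
Let $N_0=n+|A_0|$, and set
\[
\epsilon_*=c\vartheta/T,\qquad\epsilon_0=\tau^2,\qquad\rho=C(M\bar K\sqrt\zeta+\tau TN_0).
\]
Since $\rho\le\poly\cdot\tau^{1/4}$, we can choose $\tau=1/\poly$ so small that \eqref{eq:dead} holds and
\begin{equation}\label{eq:small}
N_0\rho^{1/3}\le\epsilon_*,\qquad(M\bar K)^2\rho^{1/3}\le c\min\{\gamma_0,1\}.
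\end{equation}
Let $\mathcal X$ consist of the inputs of $A$, the sites and all $\bu(\z,j)$. Let $\mathcal N$ consist of $\nu^\sharp$ and all $\nu(\varsigma)$. Then $\log(|\mathcal X||\mathcal N|)\le\poly$, so Lemma~\ref{lem:init} applies with $P=2M\bar K$. We work on its event, which does not depend on $S$ or $Z$. We also take $m$ large enough that
\begin{equation}\label{eq:sat}
(n+|A|+1)\exp(-r_0\sqrt m\,\tau\vartheta/2)\le\epsilon_*.
\end{equation}
By Lemmas~\ref{lem:kernel} and \ref{lem:init}(b), the initial gradients at $\x_i^+$, $\x_i^-$ and $\bc_i$ are within $C\sqrt\zeta$ of one another. Hence $\|\U_{\nu^\sharp}-\U(0)\|\le CM\bar K\sqrt\zeta$.

\paragraph{The first $T-1$ steps.}
For $(\x,y)\in S\cup A_0$, let $n_t(\x,y)$ be $1/2$ plus the number of times it fires before time $t$ in the kernel perceptron. Put
\[
\V_t=\sum_{(\x,y)\in S\cup A_0}n_t(\x,y)\,y\,\nabla F_0(\x).
\]
Then $\|\V_t\|\le CTN_0$, and $|\langle\nabla F_0(\x),\V_t\rangle-G_t(\x)|\le TN_0\epsilon_0$ on $\mathcal X$. We claim that, for a constant $C_2$,
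\begin{equation}\label{eq:track}
\|\U(t)-\U_{\nu^\sharp}-\tau\V_t\|\le C_2\,t\,\tau\epsilon_*\qquad(1\le t\le T-1).
\end{equation}
Both $F_\U(\x)$ and $\nabla F_\U(\x)$ are positively homogeneous in $\x$. Since $F_0=0$, all logistic factors in the first step of \eqref{eq:gd} equal $1/2$. So for $Z=S\cup A$ we have $\U(1)=\U_{\nu^\sharp}+\tau\V_1$ exactly. Passing to a copy changes this by at most $C\tau\epsilon_*$.

Assume \eqref{eq:track} at time $t$. Then $\U(t)$ and $\U_{\nu^\sharp}$ are within $\rho$ of $\U(0)$, and within $C\tau TN_0$ of each other. Apply Lemma~\ref{lem:pert} to this pair, and Lemma~\ref{lem:init}(d) to $\nu^\sharp$. For $\x\in\mathcal X$ we get
\begin{equation}\label{eq:value}
|F_{\U(t)}(\x)-\Phi_{\nu^\sharp}(\x)-\tau G_t(\x)|\le\epsilon_0+C\tau T\big(N_0\rho^{1/3}+N_0\epsilon_0+C_2\epsilon_*\big)\le\tau\vartheta/2.
\end{equation}
Let $t\le T-2$. By \eqref{eq:dead}, \eqref{eq:value} and Lemma~\ref{lem:program}, we have $|F_{\U(t)}|\ge\tau\vartheta/2$ on all inputs of $S\cup A$. Moreover the heavy examples are classified correctly, and an example of $S\cup A_0$ is misclassified exactly when it fires.

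Now make three replacements in \eqref{eq:gd}. Replace the logistic factors on $Z'$ by the indicators of misclassification. Replace masses by multiplicities and drop $Z''$. Replace the gradients of the at most $N_0$ firing examples by their initial values. By \eqref{eq:sat}, the definition of a copy, Lemma~\ref{lem:pert} and \eqref{eq:small}, each replacement changes the update by at most $C\tau\epsilon_*$. What remains is $\tau(\V_{t+1}-\V_t)$. This proves \eqref{eq:track} at time $t+1$. The constant $C_2$ comes from Lemma~\ref{lem:pert} alone, so the constant in $\epsilon_*$ can be chosen after it.

\paragraph{The last step.}
Write $\varsigma=\varsigma(S)$. By \eqref{eq:dead}, \eqref{eq:value} and Lemma~\ref{lem:program}(b),
\[
\varsigma_iF_{\U(T-1)}(\x_i^\pm)\le21\bar KH\tau-22\bar KH\tau+\tau/2\le-\tau/2.
\]
So in pair $i$ the example with label $\varsigma_i$ is misclassified and the other is not. Therefore
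\[
\Big\|\U(T)-\U(T-1)-\sum_i\varsigma_iK'_i\nabla F_{\U(T-1)}(\x_i^{\varsigma_i})\Big\|\le C\tau N_0.
\]
Here $\|\U(T-1)-\U(0)\|\le\rho$ and $|K_i'-K_i|\le\tau$. The $i$th gradient is within $C(\rho^{1/3}+\sqrt\zeta)$ of $\nabla F_0(\bc_i)$. It follows that
\[
\|\U(T)-\U_{\nu(\varsigma)}\|\le CM\bar K\rho^{1/3}\le1.
\]
In both of these networks the first $L-1$ layers have spectral norm at most $C$, and the last at most $CM\bar K$. Their outputs on a unit vector thus differ by at most $C(M\bar K)^2\rho^{1/3}$. By \eqref{eq:small} and Lemma~\ref{lem:init}(d), we obtain $|F_{\U(T)}-\Phi_{\nu(\varsigma)}|\le\gamma_0$ on all embedded inputs. Lemma~\ref{lem:write}(b) completes the proof.
\end{proof}

\section{Proofs for Generalization}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Theorem~\ref{thm:main}, the network has the same error as $h_S$ with probability at least $1-\delta$. A member of $\mathcal C$ with error above $\epsilon$ is consistent with $S$ with probability at most $e^{-\epsilon n}$. A union bound gives the inequality.

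It remains to supply the learners. A consistent parity or quadratic polynomial is found by Gaussian elimination, and a consistent pair of coordinates by enumeration. If none exists, we output a constant. In each case the hypothesis is $(-1)^{P(\z)}$, where $P$ is an integer sum of at most $B=d^2+1$ monomials of degree at most two in the bits $(1-z_i)/2$. Since $P\in\{0,\dots,B\}$,
\[
(-1)^P=1+\sum_{b=1}^B(-1)^b\big(1+\sign(8P-8b+4)\big).
\]
The right side is a sum of $2B+1$ signs of nonvanishing polynomials in $\z$, of degree at most two and with integer coefficients of size $O(d^2)$. So the hypothesis has the form \eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Since $|\mathcal C|\le2^{d^2+1}$, the proof of Theorem~\ref{thm:rate} shows that $h_S$ has error below $1/4$. Distinct quadratic polynomials over $\mathbb F_2$ differ on at least a quarter of the cube, so $h_S$ is the target. The margin in Theorem~\ref{thm:main} and $\ell(t)\le e^{-t}$ give the first claim.

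For the second, split $\z=(\z',\z'')$ into halves, and let $y\in\{\pm1\}$ encode the inner product modulo two of the corresponding bit vectors. The matrix of $y$ is a Hadamard matrix of order $2^{d/2}$. Hence $|\E\,y\,\phi(\z')\phi'(\z'')|\le2^{-d/4}$ for complex functions $\phi,\phi'$ bounded by $1$. Let $t=\mathbf w\cdot\z+b$ with $\|\mathbf w\|_1+|b|\le1$. Then $|\E yt|\le2^{1-d/4}$, and
\[
|\E y(1-\cos\omega t)|\le\min\{\omega^2/2,\,2^{1-d/4}\}\qquad(\omega>0).
\]
From $\sigma(t)=\frac t2+\frac1\pi\int_0^\infty(1-\cos\omega t)\omega^{-2}\,d\omega$ we get $|\E y\sigma(t)|\le C2^{-d/8}$. By homogeneity, any function $f$ as in the theorem has $|\E yf|\le C2^{-d/16}$. The claim follows from $\ell(t)\ge\log2-t/2$.
\end{proof}

\section{Proofs on Statistical Queries}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $n_0=\lceil2d+2\log(5/\delta)\rceil$ and $n=\lceil3n_0^2/\delta\rceil$. Take $A,T,\tau,\epsilon_*$ from Proposition~\ref{prop} for the parity learner of Appendix~\ref{app:gen}. Put
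\[
r_0=\Big(\frac{\delta\epsilon_*}{10|A|}\Big)^2,\qquad N=\Big\lceil\frac{n_0+|A|/r_0}\delta\Big\rceil,\qquad r_1=\frac{\epsilon_*}{2N}.
\]
Choose $m$ as in Proposition~\ref{prop} for failure probability $\delta/5$, and let $\eta=\tau\sqrt mN$. The distribution $\mathcal P$ has three parts, in which $\z$ and $j$ are independent and uniform.
\begin{enumerate}[leftmargin=*]
\item With probability $n_0/N$, output $\bu(\z,j)$.
\item For each distinct $(\x,y)\in A$ of multiplicity $w$, output $r_0\x$ with probability $w/(r_0N)$.
\item Otherwise, output $r_1\bu(\z,j)$.
\end{enumerate}
For each parity $\chi$, the class $\mathcal C$ contains the function that equals $\chi(\z)$ on the first and third parts and $y$ on the second. It is well defined, because the distinct examples of $A$ have distinct inputs, none of which lies in the span of the embedded inputs. The second part has probability at most $\delta$.

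(a) Consider the draws from the first part. The expected number of pairs of them with the same index $j$ is at most $n_0^2/(2n)\le\delta/5$. Some wrong parity is consistent with them with probability at most $2^d(1-n_0/(2N))^N\le\delta/5$. Outside these two events they form a sample $S$ with $h_S=\chi$.

The number of draws of $r_0\x$ is binomial with mean $w/r_0$. So its mass deviates from $w$ by at most $\sqrt{r_0w}\le w\sqrt{r_0}$ in expectation. By Markov's inequality, the deviations sum to at most $\epsilon_*/2$ with probability at least $1-\delta/5$. The norms of the draws from the third part sum to at most $\epsilon_*/2$. The training set is thus an $(r_0,\epsilon_*)$-copy of $S\cup A$. By Proposition~\ref{prop} and homogeneity, with total failure probability below $\delta$, the trained network is correct on the entire first and third parts.

(b) We use the standard argument \cite{kearns,blum}. Fix the random bits of the algorithm. Write a query as $\phi_0(\x)+y\phi_1(\x)$ with $|\phi_1|\le1$. Its expectation is the sum of a term that does not depend on $\chi$ and a term $\E_\z\chi(\z)\bar\phi(\z)$, where $|\bar\phi|\le1$ and $\bar\phi$ does not depend on $\chi$. By Parseval's identity, the second term exceeds $2^{-d/4}$ in absolute value for at most $2^{d/2}$ parities.

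Answer every query with the first term. These answers are all valid except for a $2^{-d/4}$ fraction of the targets, for which we answer truthfully instead. The classifier produced from the target-independent answers has average correlation at most $2^{-d/2}$ with a uniformly random parity on the first and third parts, again by Parseval's identity. The expected error is therefore at least
\[
(1-\delta)\frac{1-2^{-d/2}}2-2^{-d/4}\ge\frac12-\delta-2^{1-d/4}.\qedhere
\]
\end{proof}

\end{document}
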